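# The smallest gap to the Gaussian capacity for high-dimensional equiprobable constellations with moderate expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ uses of the complex Gaussian channel with signal-to-noise ratio $s$ and capacity $C=\ln(1+s)$. The input is uniform on $\lceil e^{nR}\rceil$ points. For every fixed $s>0$ and $C<R\le C+s/6$, we determine the gap to capacity of the best such constellation up to a factor $1+o(1)$ as $n\to\infty$, with explicit exponent and constant. The optimum is asymptotically attained by the Box–Muller image of an arithmetic progression, whose symbols can be taken in a sufficiently large amplitude and phase-shift keying (APSK) constellation. For $s\le 1/10$ the formula holds for all $C<R<C+2s$. For large $s$ it fails at $R=C+s$.

## I. Introduction

Take $n$ uses of the complex additive white Gaussian noise channel, $Y=X+Z$ with $Z\sim\mathcal{CN}(0,I_n)$, under the constraint $\mathbb E|X|^2\le ns$. The capacity is $C=\ln(1+s)$ nats per use, and only a Gaussian input attains it. An equiprobable constellation is a list of $M$ points of $\mathbb C^n$, each sent with probability $1/M$. For $M=\lceil e^{nR}\rceil$, the smallest gap to capacity is
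$$\Delta_n(R)=nC-\max I(X;Y),$$
where the maximum runs over all such lists that meet the power constraint. We call $\delta=R-C$ the constellation expansion.

In fixed dimension, Sun and van Tilborg [1] and Schwarte [2] showed that the gap can be made to vanish as $M$ grows. Méric [3] obtained the same conclusion for APSK constellations built from the Box–Muller transform, and asked how fast the gap closes. For scalar inputs with non-uniform probabilities, the decay is exponential in $M$ [4], [5]. We study the speed of convergence when the expansion is fixed and the dimension grows.

In this regime the problem is one of channel resolvability [6], [7]: the output of the constellation must be close to Gaussian in relative entropy. Most results on resolvability concern random codebooks. Hayashi gave an achievable exponent [8]. Bastani Parizi, Telatar and Merhav proved that it is exact for the ensemble average on discrete channels [9], and Yassaee found the exact order of that average [10]. The optimisation over all codebooks is singled out as a harder problem in [9] and [11]. He, Pradhan and Winter gave converses for arbitrary codebooks, with exact error exponents for noiseless channels in several settings [12]. We know of no earlier result that gives an exponentially small output divergence, for the best codebook of a noisy channel, up to a factor $1+o(1)$.

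Our main contribution (Section II) is such a result. Put $\lambda=s/(1+s)$. For $0<\delta<2s$, define $t\in(0,1)$, $E$ and $\sigma$ by
$$\delta=\frac{2\lambda t}{1-\lambda t^2},\qquad E=t\delta+\ln(1-\lambda t^2),\qquad \sigma^2=\frac{2\lambda(1+\lambda t^2)}{(1-\lambda t^2)^2}.$$
Assume that
$$0<\delta\le s/6,\qquad\text{or that}\qquad s\le 1/10\ \text{ and }\ 0<\delta<2s. \tag{1}$$
We prove that, as $n\to\infty$,
$$\Delta_n(R)\sim\frac{\pi}{t(1+t)\sin\pi t}\;\frac{e^{-nE}}{\sqrt{2\pi n\sigma^2}}. \tag{2}$$
Here $E$ is the random coding exponent of [8], [9], evaluated for the Gaussian input. The upper bound comes from a random Box–Muller construction, so under (1) no design improves on that construction by even a constant factor. The range (1) includes the usual expansion of one bit per symbol at every signal-to-noise ratio above 6.2 dB. A result of similar spirit, on the optimality of random antipodal partial coverings of the sphere, is due to Hoehner and Kur [13].

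The converse has two parts. A second-difference identity shows that the peak of output density created by one point cannot be cancelled by the other points. A deconvolution argument then shows that a good constellation cannot avoid the rare high-energy points whose peaks dominate the gap.

## II. Box–Muller signals attain the smallest gap

Define $\varphi:(0,1)^2\to\mathbb C$ by $\varphi(\alpha,\beta)=\sqrt{-\ln\alpha}\,e^{2\pi i\beta}$.

**Theorem (Box–Muller [14]).** *The image under $\varphi$ of the uniform distribution is $\mathcal{CN}(0,1)$.*

Up to scaling, the $N^2$-point APSK of [3] is the image under $\varphi$ of the grid $\{(k+\frac12)/N:0\le k<N\}^2$. We apply $\varphi$ to a progression instead of a grid. Let $\Phi:(0,1)^{2n}\to\mathbb C^n$ act as $\varphi$ on each pair of coordinates. For $\mathbf a,\mathbf b\in[0,1)^{2n}$, a *Box–Muller progression* is a constellation
$$x_j=c\,\Phi(\mathbf b+j\mathbf a \bmod 1),\qquad 1\le j\le M, \tag{3}$$
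where $c$ makes the average energy equal to $ns$.

We now fix the notation. The numbers $s>0$ and $\delta\in(0,2s)$ stay fixed, and $n\to\infty$. Set
$$\varepsilon_n=\frac{e^{-nE}}{\sqrt{2\pi n\sigma^2}},\qquad v=\frac{1+\lambda t}{1-\lambda t^2}=1+\frac{\delta(1+t)}2,\qquad \theta=1-\frac1v,$$
and $J(x)=x-1-\ln x$. Since $\delta(1-t)/2\le\lambda t/(1+\lambda t)$, we have
$$E-J(v)=\ln(1+\lambda t)-\delta(1-t)/2>0. \tag{4}$$
Let $f(a)=(1+a)\ln(1+a)-a$, so that $0\le f(a)\le a^2$ for $a\ge-1$. Two integrations by parts give the constant in (2):
$$K:=\int_{\mathbb R} f(e^\ell)e^{-(1+t)\ell}\,d\ell=\frac1{t(1+t)}\int_0^\infty\frac{u^{-t}\,du}{1+u}=\frac{\pi}{t(1+t)\sin\pi t}.$$

Let $W(y|x)$ be the channel density, and let $Q=\mathcal{CN}(0,(1+s)I_n)$ have density $q$. Put
$$u(x,y)=\frac{W(y|x)}{Mq(y)}=\frac{e^{nC}}M\exp\big(2\,\mathrm{Re}\langle x,y\rangle-|x|^2-\lambda|y|^2\big). \tag{5}$$
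For a constellation with output law $P$, write $u_j=u(x_j,\cdot)$ and $\Lambda=\sum_ju_j=dP/dQ$. Then
$$D:=D(P\|Q)=\int f(\Lambda-1)\,dQ,\qquad nC-I(X;Y)=D+\frac{ns-\mathbb E|X|^2}{1+s}. \tag{6}$$

We use the normalised energies and their centred versions
$$T=\frac{|x|^2}s,\qquad S=\frac{|y|^2}{1+s},\qquad \xi=\frac{T-nv}{\sqrt n},\qquad\zeta=\frac{S-nv}{\sqrt n}.$$
Let $\mathbb P$ be the law of $(X,Y)$ for the input $\mathcal{CN}(0,sI_n)$, and let $U=u(X,Y)$ under this law. Both $T$ and $S$ then have the density $\gamma(x)=x^{n-1}e^{-x}/(n-1)!$.

Five lemmas precede the main theorem. The first is the tilting computation of Bahadur and Ranga Rao [15].

**Lemma 1.** *Let $\tilde{\mathbb P}$ be the probability law proportional to $U^t\,\mathbb P$.*

1. *We have $\mathbb E U^t\sim e^{-nE}$. Under $\tilde{\mathbb P}$, both $T$ and $S$ have the density $v^{-n}e^{\theta x}\gamma(x)$, which is the gamma density of shape $n$ and scale $v$.*
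2. *Under $\mathbb P$, the density of $\ln U$ at $\ell$ is $O(\varepsilon_ne^{-t\ell})$ uniformly on $\mathbb R$, and is $\varepsilon_ne^{-t\ell}(1+o(1))$ uniformly on compact sets.*
3. *Under $\mathbb P$, the density of $(\ln U,\xi,\zeta)$ is $\varepsilon_ne^{-t\ell}(g(\xi,\zeta)+o(1))$ uniformly on compact sets, where $g$ is a Gaussian probability density on $\mathbb R^2$.*

*Proof.* Let $\rho=\sqrt\lambda$. Under $\mathbb P$, the vectors
$$G_\pm=\frac{X/\sqrt s\pm Y/\sqrt{1+s}}{\sqrt{2(1\pm\rho)}}$$
are independent standard complex Gaussians, and $\ln U=nC-\ln M+\rho(|G_+|^2-|G_-|^2)$. Under $\tilde{\mathbb P}$ they remain independent, with variances $1/(1\mp t\rho)$ per coordinate. This gives part 1. It also shows that under $\tilde{\mathbb P}$, $\ln U$ has mean $nR-\ln M=o(1)$ and variance $n\sigma^2$.

We use the local limit theorem [16, Theorem 19.1]: for i.i.d. vectors with finite covariance, if some partial sum has a bounded density, then the densities of the normalised sums converge uniformly to the Gaussian density.

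By (5), $(\ln U,T,S)$ is an invertible affine image of $(\mathrm{Re}\langle X,Y\rangle,|X|^2,|Y|^2)$. These are three coordinates of a $2\times2$ complex Wishart matrix, and their joint density is bounded for $n\ge2$. The theorem therefore applies under $\tilde{\mathbb P}$ to this triple, and also to $\ln U$ alone. Multiplying the resulting densities by $e^{-t\ell}\,\mathbb EU^t$ gives parts 2 and 3. Here $g$ is the limit density conditioned on its first coordinate being zero. ∎

The next lemma analyses (3). As for random coset codes [17], only pairwise independence is needed.

**Lemma 2.** *There are Box–Muller progressions with $M$ distinct points and $nC-I(X;Y)\le(K+o(1))\varepsilon_n$. For every $N$ large enough in terms of $n$, their symbols can be taken in a scaled copy of the $N^2$-point APSK.*

*Proof.* Choose $\mathbf a$ and $\mathbf b$ independently and uniformly. The points $\mathbf b+j\mathbf a \bmod 1$ are uniform and pairwise independent. Hence the vectors $X_j=\sqrt s\,\Phi(\mathbf b+j\mathbf a\bmod 1)$ are pairwise independent with law $\mathcal{CN}(0,sI_n)$.

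<u>Step 1: the mean divergence.</u> Fix $\eta\in(0,1)$. Write $\Lambda-1=V+V'$, where $V=\sum_ju_j\mathbf 1\{u_j>\eta\}$ and $V'\ge-1$. Since $\ln^2(1+V)\le2f(V)$,
$$f(V+V')=f(V)+V'\ln(1+V)+(1+V)f\Big(\frac{V'}{1+V}\Big)\le\big(\sqrt{f(V)}+|V'|\big)^2. \tag{7}$$

For fixed $y$, let $m(y)=\mathbb EV=\mathbb P(U>\eta\mid Y=y)$. The function $f(a)/a=\int_0^1\ln(1+ax)\,dx$ has slope at most $1/2$ on $a\ge0$. Thus
$$f(V)\le\sum_{j:\,u_j>\eta}\big[f(u_j)+u_j(V-u_j)/2\big].$$
Pairwise independence now gives
$$\mathbb Ef(V)\le\mathbb E\Big[\frac{f(U)}U\Bigm|Y=y\Big]+m(y)^2,\qquad \mathbb EV'^2\le\mathbb E[U\mathbf 1\{U\le\eta\}\mid Y=y]+m(y)^2. \tag{8}$$

By Lemma 1, $m(y)\le\eta^{-t}\,\mathbb EU^t\,v^{-n}e^{\theta S}$. By (4), there is $v'>v$ with $\theta v'-\ln v<E$. Then $m$ is exponentially small on $\{S\le nv'\}$, and $\tilde{\mathbb P}(S>nv')$ is also exponentially small. Therefore
$$\int m^2\,dQ\le\eta^{-t}\,\mathbb EU^t\Big(\sup_{S\le nv'}m+\tilde{\mathbb P}(S>nv')\Big)=o(\varepsilon_n).$$

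Since $0<t<1$, Lemma 1 and dominated convergence give $\mathbb E[f(U)/U]\sim K\varepsilon_n$. The same lemma gives $\mathbb E[U\mathbf 1\{U\le\eta\}]=O(\eta^{1-t}\varepsilon_n)$. Integrate (8) against $Q$, apply Minkowski's inequality to (7), and let $\eta\to0$ after $n\to\infty$. We obtain
$$\mathbb ED\le(K+o(1))\varepsilon_n. \tag{9}$$

<u>Step 2: the power constraint.</u> Repeat Step 1 with $s_n=s(1+n^{-2})$ in place of $s$, keeping $M$ and $t$. In terms of $G_\pm$, this changes $\ln U$ by an affine map with slope $1+O(n^{-2})$ and intercept $O(1/n)$. The inequality (4) is strict, so the bound on $\int m^2dQ$ persists. Thus (9) holds for $D(P\|Q_{s_n})$, where $Q_r=\mathcal{CN}(0,(1+r)I_n)$.

Let $ns'$ be the average energy of the $X_j$. By Chebyshev's inequality, $s'\ge s$ with probability $1-O(n^3/M)$. Some outcome therefore has $s'\ge s$, distinct points, and $D(P\|Q_{s_n})\le(K+o(1))\varepsilon_n$.

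The divergence $D(P\|Q_r)$ is smallest at $r=s'$. With $c=\sqrt{s/s'}$ and fresh noise $Z'$, the map $y\mapsto cy+\sqrt{1-c^2}\,Z'$ sends $Q_{s'}$ to $Q$, and sends $P$ to the output law of the constellation $(cX_j)$. Data processing and (6) bound the gap of this constellation by $(K+o(1))\varepsilon_n$.

<u>Step 3: APSK symbols.</u> Almost surely no coordinate of any $\mathbf b+j\mathbf a$ is an integer. We may thus assume that (3) and its mutual information are continuous at the chosen $(\mathbf a,\mathbf b)$. Round $\mathbf a$ to $N^{-1}\mathbb Z^{2n}$ and $\mathbf b$ to $N^{-1}(\mathbb Z+\frac12)^{2n}$. Every symbol then comes from the grid of [3]. For large $N$ the points stay distinct and the gap changes by less than $\varepsilon_n/n$. ∎

We turn to the converse. For fixed $A>0$, let
$$\mathcal W=\{(x,y):|\ln u(x,y)|\le A,\ |\xi|\le A,\ |\zeta|\le A\}.$$

**Lemma 3.** *Uniformly over all lists of $M$ points of $\mathbb C^n$,*
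$$\sum_{j=1}^M\int\mathbf 1_{\mathcal W}(x_j,y)f(u_j(y))\,dQ(y)\le(1+o(1))D.$$

*Proof.* Put $\tau=n^{-3/4}$ and $\mathcal B=\{|\Lambda-1|>1/n\}$. By (6), $Q(\mathcal B)\le3n^2D$. Let $\mathcal N$ be the set of $y$ with $|\zeta|\le A$ for which $(1-\tau)y$ or $(1-2\tau)y$ lies in $\mathcal B$.

<u>Step 1: $\mathcal N$ is negligible.</u> For $c\in\{1-\tau,1-2\tau\}$, $|\zeta|\le A$ and large $n$,
$$\frac{c^{2n}q(cy)}{q(y)}=\exp\big(2n(1-c)(v-1)+o(1)\big)\ge e^{(v-1)n^{1/4}}.$$
A change of variables gives $Q(\mathcal N)\le6n^2e^{-(v-1)n^{1/4}}D$. Where $\Lambda>n$, we have $f(\Lambda-1)\ge\Lambda(\ln n-1)$. Hence
$$\int_{\mathcal N}\Lambda\,dQ\le nQ(\mathcal N)+\frac D{\ln n-1}=o(D).$$
On $\mathcal W$ we have $f(u_j)\le e^Au_j$. So $\mathcal N$ contributes $o(D)$ to the sum in the lemma.

<u>Step 2: a second difference.</u> Let $y\notin\mathcal N$ with $|\zeta|\le A$. Put
$$\Gamma_j=2\,\mathrm{Re}\langle x_j,y\rangle-2\lambda|y|^2,\qquad \eta=\lambda\tau^2|y|^2=O(n^{-1/2}).$$
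By (5), $u_j((1-k\tau)y)=u_j(y)e^{-k\tau\Gamma_j-k^2\eta}$. This yields the identity
$$\Lambda(y)-2e^{\eta}\Lambda((1-\tau)y)+e^{4\eta}\Lambda((1-2\tau)y)=\sum_ju_j(y)\big(1-e^{-\tau\Gamma_j}\big)^2. \tag{10}$$
As $y\notin\mathcal N$, the left side equals $\Lambda(y)-1+O(n^{-1/2})$. Every term on the right is nonnegative. If $(x_j,y)\in\mathcal W$, then
$$\Gamma_j=\ln u_j(y)+\ln M-nC+s(T-S)=n\delta+O(\sqrt n),$$
so $e^{-\tau\Gamma_j}\to0$ uniformly.

Let $V=\sum_j\mathbf 1_{\mathcal W}(x_j,y)u_j(y)$. If $V>0$, then $V\ge e^{-A}$, and (10) gives $\Lambda(y)-1\ge(1-o(1))V$. On $[0,\infty)$ the function $f$ is increasing and superadditive, and $f(ca)\ge c^2f(a)$ for $0\le c\le1$. Consequently
$$f(\Lambda(y)-1)\ge(1-o(1))\sum_j\mathbf 1_{\mathcal W}(x_j,y)f(u_j(y)).$$
This also holds when $V=0$. Integration against $Q$ finishes the proof. ∎

Lemma 3 is useful only if the constellation has enough points with $T$ near $nv$. Proving this is the only place where (1) is needed, through the following inequalities. Set
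$$w=1+\frac{v-1}\lambda,\qquad\kappa=\frac{(v-1)^2}{4v}.$$

**Lemma 4.** *Under (1), at least one of the following holds:*

*(a) $J(w)<E$;*

*(b) $\lambda\le3/4$, $\kappa\le1/48$ and $4\kappa\,(\ln(1/\lambda)+0.55)<E$.*

*Proof.* The condition $\delta\le s/6$ reads $12t\le1+s(1-t^2)$.

Suppose first that $s\ge3$, and write $\bar\lambda=1-\lambda$. Direct substitution gives
$$E-J(w)=\ln(1+t+\bar\lambda t^2)-\frac t{1+t}-\frac{t^2(2+t)}{(1+t)(1+s(1-t^2))}.$$
By $\ln(1+x)\ge2x/(2+x)$, the first two terms together are at least
$$\frac{t^2(1+2\bar\lambda+\bar\lambda t)}{(1+t)(2+t+\bar\lambda t^2)}\ge\frac{t^2(1+2\bar\lambda)}{(1+t)(2+t)}.$$
So (a) follows from $(2+t)^2<(1+2\bar\lambda)(1+s(1-t^2))$. By monotonicity it suffices to check this at the root $t_0\in(0.3,1)$ of $12t=1+s(1-t^2)$. There the right side is at least $12t_0+2(1-t_0^2)$, and the claim follows from $3t_0^2-8t_0+2<0$.

In the remaining cases, either $\lambda\le3/4$ and $t\le0.31$, or $\lambda\le1/11$ and $t<1$. Both imply $v\le4/3$, hence $\kappa\le1/48$. Moreover
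$$E\ge\frac{\lambda t^2}{1-\lambda t^2},\qquad4\kappa=\frac{\lambda t^2}{1-\lambda t^2}\cdot\frac{\lambda(1+t)^2}{1+\lambda t}.$$
It suffices to show that
$$\frac{\lambda(1+t)^2}{1+\lambda t}\big(\ln(1/\lambda)+0.55\big)<1.$$
The left side increases with $t$. At $t=0.31$, the inequality follows from $1.31^2\lambda(\ln(1/\lambda)+0.37)\le1.31^2e^{-0.63}<1$. At $t=1$, the left side increases with $\lambda\le1/11$, and so is at most $(\ln11+0.55)/3<1$. ∎

Let $\mu$ be the distribution of $T$ over the constellation, and let $\phi$ be the density of $\mathcal N(0,v^2)$.

**Lemma 5.** *Assume (1), and take a sequence of constellations with $n\to\infty$ and $D\le e^{-nE}$. There are measures $0\le\mu'\le\mu$ such that, for every $A>0$ and every continuous function $\psi$,*
$$\int_{|\xi|\le A}\psi(\xi)\,v^{-n}e^{\theta T}\mu'(dT)\longrightarrow\int_{-A}^A\psi(\xi)\phi(\xi)\,d\xi.$$

*Proof.* Given $T$, the output energy $S$ has the noncentral density
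$$k(S|T)=c(T)\,S^{n-1}e^{-(1+s)S}\,\Psi\big(s(1+s)ST\big),\qquad\Psi(z)=\sum_{i\ge0}\frac{z^i}{i!\,(n+i-1)!}.$$
We need two properties of $\Psi$. First, $\ln\Psi(e^x)$ is convex because the coefficients are positive, so $k$ has a monotone likelihood ratio. Second, the product formula for Bessel functions gives $\Psi(z)=\Psi(0)\prod_i(1+z/z_i)$ with all $z_i>0$ [18, Chapter XV], so $\ln\Psi$ is concave on $[0,\infty)$.

Let $p=\int k(\cdot|T)\,\mu(dT)$. Data processing and the Hellinger lower bound on divergence give
$$\int(\sqrt p-\sqrt\gamma)^2\,dS\le D\le e^{-nE}. \tag{11}$$
We treat the two cases of Lemma 4 separately.

<u>Case (a).</u> Take $\mu'=\mu$. Put $a=1-1/w$ and choose $w'>w$ with $aw'-\ln w<E$. Let
$$\omega(S)=w^{-n}e^{aS}\mathbf 1\{S\le nw'\}.$$
By (11), $\int\omega(\sqrt p-\sqrt\gamma)^2\to0$. Since $\int\omega\gamma\le1$, the Cauchy–Schwarz inequality gives $\int\omega|p-\gamma|\to0$.

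The function $\omega\gamma$ is the gamma density of shape $n$ and scale $w$, cut at $nw'$. Hence the measure
$$\Pi(dT,dS)=\omega(S)k(S|T)\,dS\,\mu(dT)$$
has mass tending to one. Under it, $\zeta'=(S-nw)/\sqrt n$ converges in law to $\mathcal N(0,w^2)$.

Completing the square in the channel density gives
$$w^{-n}e^{aS}k(S|T)=v^{-n}e^{\theta T}\tilde k(S|T).$$
Here $\tilde k(\cdot|T)$ is the density of $|\sqrt{\alpha T}\,\mathbf e+\sqrt\beta\,Z|^2$, where $\mathbf e$ is a unit vector, $\alpha=\lambda w^2/v^2$ and $\beta=(1-\lambda)w/v$. Note that $\alpha v+\beta=w$. Uniformly for bounded $\xi$, the law of $\zeta'$ under $\tilde k$ approaches $\mathcal N(\alpha\xi,\beta^2+2\alpha\beta v)$, and the event $S\le nw'$ has probability tending to one.

Under $\Pi$, the conditional law of $S$ increases stochastically with $T$, by the monotone likelihood ratio. For fixed $A$ this gives
$$\Pi(\zeta'\ge\alpha A)\ge(\tfrac12-o(1))\,\Pi(\xi\ge A),$$
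and likewise for the lower tails. Thus $\xi$ is tight under $\Pi$.

For any subsequential limit $\xi_\infty$, the sum of $\alpha\xi_\infty$ and an independent $\mathcal N(0,\beta^2+2\alpha\beta v)$ variable has law $\mathcal N(0,w^2)$. Dividing characteristic functions shows that $\xi_\infty\sim\mathcal N(0,v^2)$. On $|\xi|\le A$, the $T$-marginal of $\Pi$ is $(1+o(1))v^{-n}e^{\theta T}\mu(dT)$. This proves the claim.

<u>Case (b), Step 1: removing outliers.</u> Write $\lesssim$ for an inequality that holds uniformly up to a factor $e^{o(n)}$. We construct $\mu'\le\mu$ whose output density $p'$ satisfies
$$\int\frac{(p'-\gamma)^2}\gamma\,dS\lesssim e^{-nE}. \tag{12}$$

Let $\mathcal I=[S_-,S_+]$ be the interval on which $J(S/n)\le E$. By Stirling's formula, $\gamma\gtrsim e^{-nE}$ on $\mathcal I$ and $\gamma(S_\pm)\lesssim e^{-nE}$. By Chernoff's bound, $\int_{\mathcal I^c}\gamma\le2e^{-nE}$. Since $\partial_S\ln k\ge-(1+s)$, inequality (11) gives, for $S\in\mathcal I$,
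$$p(S)\le e^{1+s}\int_S^{S+1}p\le2e^{1+s}\Big(\int_S^{S+1}\gamma+e^{-nE}\Big)\lesssim\gamma(S).$$
Using (11) again, we find
$$\int_{\mathcal I}\frac{(p-\gamma)^2}\gamma\lesssim e^{-nE},\qquad\frac{p(S_\pm)^2}{\gamma(S_\pm)}\lesssim e^{-nE}. \tag{13}$$

For each $T$, the function $S\mapsto\ln\big(k(S|T)/\sqrt{\gamma(S)}\big)$ has second derivative at most $-(n-1)/(2S^2)$ and tends to $-\infty$ at both ends. It therefore has a unique maximum. Split $\mu=\mu_-+\mu'+\mu_+$ according to whether this maximum lies left of $\mathcal I$, in $\mathcal I$, or right of $\mathcal I$. Split $p=p_-+p'+p_+$ accordingly.

On $\mathcal I$, the function $p_-/\sqrt\gamma$ decreases and $p_+/\sqrt\gamma$ increases. By (13), $p_\pm^2/\gamma\lesssim e^{-nE}$ there. As $\mathcal I$ has length $O(n)$, its contribution to (12) has the required size.

Outside $\mathcal I$, integrate the bound on the second derivative from the nearer endpoint $S_\pm$. This gives
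$$\frac{p'(S)^2}{\gamma(S)}\le\frac{p(S_\pm)^2}{\gamma(S_\pm)}\,e^{-(n-1)J(S/S_\pm)}.$$
The last factor has integral $O(n)$, and (12) follows.

<u>Case (b), Step 2: polynomials.</u> We use the Laguerre analogue of the Hermite expansion in [4]. Let $L_j=L_j^{(n-1)}$, $d_j=\binom{n+j-1}j$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. The $L_j$ are orthogonal with $\|L_j\|^2=d_j$, and for complex $|x|<1$ [19, Section 5.1],
$$\mathcal G_x(T):=\sum_jx^jL_j(T)=(1-x)^{-n}e^{-xT/(1-x)}.$$
From this formula one checks that
$$\|\mathcal G_x\|^2=(1-|x|^2)^{-n},\qquad\int\mathcal G_x(S)k(S|T)\,dS=\mathcal G_{\lambda x}(T),$$
and that $\mathcal G_x\mathcal G_y=(1-xy)^{-n}\mathcal G_z$ with $z=(x+y-2xy)/(1-xy)$.

Let $\nu=\mu'-\gamma$ and $r=\lambda\sqrt{\kappa/e}$. For $|x|=|y|=r$ we have $|z|\le2r/(1-r)<\lambda$, and $\int\mathcal G_z\,d\nu=\int\mathcal G_{z/\lambda}\,(p'-\gamma)$. By (12) and Cauchy–Schwarz,
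$$\Big|\int\mathcal G_x\mathcal G_y\,d\nu\Big|^2\lesssim e^{-nE}(1-r^2)^{-2n}\Big(1-\frac{4\kappa}{e(1-r)^2}\Big)^{-n}\le e^{-n(E-2.2\kappa)}.$$
For the last step, (b) gives $r<0.066$. The inequality $-\ln(1-x)\le x/(1-x)$ then bounds the two factors by $e^{0.42\kappa n}$ and $e^{1.76\kappa n}$.

Fix $\kappa'>\kappa$. For $j\le\kappa'n$, Stirling's formula gives
$$r^{2j}d_j\ge\frac{(nr^2)^j}{j!}\gtrsim\Big(\frac{\lambda^2\kappa}{\kappa'}\Big)^{\kappa'n}.$$
Cauchy's estimate for the coefficient of $x^iy^j$ yields, for $i,j\le\kappa'n$,
$$\frac1{d_id_j}\Big|\int L_iL_j\,d\nu\Big|^2\lesssim\exp\Big(-n\Big[E-2.2\kappa-2\kappa'\ln\frac{\kappa'}{\lambda^2\kappa}\Big]\Big).$$
By (b), we can choose $\kappa'$ so close to $\kappa$ that the bracket is positive. Then, for some $c>0$, all large $n$, and all polynomials $H_1,H_2$ of degree at most $\kappa'n$,
$$\Big|\int H_1H_2\,d\nu\Big|\le e^{-cn}\|H_1\|\,\|H_2\|. \tag{14}$$

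<u>Case (b), Step 3: localisation.</u> Let $F(T)=v^{-n/2}e^{\theta T/2}$. With $x_0=(v-1)/(v+1)$, we have $F=(1-x_0^2)^{n/2}\mathcal G_{-x_0}$. The squared coefficients of $F$ in the orthonormal basis $L_j/\sqrt{d_j}$ are
$$\pi_j=(1-x_0^2)^nx_0^{2j}d_j.$$
They form the law of a sum of $n$ independent geometric variables, each of mean $\kappa$.

Let $H$ be the expansion of $F$ cut at degree $j_0=\lfloor n(\kappa+\kappa')/2\rfloor$. By Chernoff's bound, $\sum_{j>j_0}(n+j)^i\pi_j$ is exponentially small for each fixed $i$. In the orthonormal basis, multiplication by $T$ is tridiagonal with entries $O(n+j)$. Hence $\|\xi^i(F-H)\|$ is exponentially small for each fixed $i$.

The integrals $\int\xi^iF^2\gamma$ converge to the moments of $\mathcal N(0,v^2)$. By (14) with $H_1=H$ and $H_2=\xi^iH$, so do the integrals $\int\xi^iH^2d\mu'$. By the method of moments, the law of $\xi$ under $H^2\mu'$ converges to $\mathcal N(0,v^2)$.

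It remains to compare $H$ and $F$ pointwise. The Laguerre differential equation gives
$$\int T\,\big((F-H)'\big)^2\gamma\,dT=\sum_{j>j_0}j\pi_j.$$
On $[n,2nv]$ we have $|(\ln\gamma)'|\le1$. So both $(F-H)\sqrt\gamma$ and its derivative are exponentially small in $L^2[n,2nv]$, and the function is therefore uniformly exponentially small there. On $|\xi|\le A$, the quantity $F^2\gamma$ is of order $n^{-1/2}$. Thus $H/F\to1$ uniformly on this set, which proves the claim. ∎

We can now state the main result.

**Theorem.** *Fix $s>0$ and $R=C+\delta$ satisfying (1), and let $M=\lceil e^{nR}\rceil$. As $n\to\infty$,*
$$\Delta_n(R)=(1+o(1))\,\frac{\pi}{t(1+t)\sin\pi t}\;\frac{e^{-nE}}{\sqrt{2\pi n\sigma^2}}.$$
*Box–Muller progressions attain this value, and their symbols can be taken in a scaled $N^2$-point APSK with $N$ depending on $n$. The same formula holds for the infimum of $D(P\|Q)$ over all lists of $M$ points, without a power constraint.*

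*Proof.* By (6), the gap of a constellation that meets the power constraint is at least $D$. It is enough to bound the gap from above and $D$ from below.

<u>Achievability.</u> Lemma 2 gives $\Delta_n(R)\le(K+o(1))\varepsilon_n$, with constellations of the stated form.

<u>Converse.</u> Take any sequence of lists of $M$ points. Along indices where $D>e^{-nE}$, the ratio $D/\varepsilon_n$ tends to infinity. We may therefore assume that $D\le e^{-nE}$. Fix $A>0$ and define
$$h(T)=\int\mathbf 1_{\mathcal W}(x,y)\,\frac{f(u(x,y))}{u(x,y)}\,W(y|x)\,dy.$$
By unitary invariance, this depends on $x$ only through $T$. It is continuous on $|\xi|\le A$. Lemma 3 states that
$$\int h\,d\mu\le(1+o(1))D. \tag{15}$$

Under $\mathbb P$, the density of $\xi$ is $\sqrt n\,\gamma(T)=v^ne^{-\theta T}(\phi(\xi)+o(1))$ on compact sets. Divide the joint density of Lemma 1 by this expression. Uniformly on $|\xi|\le A$, we obtain
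$$h(T)=\varepsilon_n\,v^{-n}e^{\theta T}\Big(\frac{K_A}{\phi(\xi)}\int_{-A}^Ag(\xi,\zeta)\,d\zeta+o(1)\Big),$$
where $K_A=\int_{-A}^Af(e^\ell)e^{-(1+t)\ell}d\ell$. Since $h\ge0$ and $\mu\ge\mu'$, Lemma 5 and (15) give
$$\liminf_{n\to\infty}\frac D{\varepsilon_n}\ge K_A\iint_{[-A,A]^2}g(\xi,\zeta)\,d\xi\,d\zeta.$$

<u>Conclusion.</u> As $A\to\infty$, the right side tends to $K$, which matches the upper bound. ∎

## III. Concluding remarks

Under (1), a constellation described by the $4n$ numbers $(\mathbf a,\mathbf b)$ is asymptotically as good as one whose $2nM$ real coordinates are all optimised.

The upper bound of Lemma 2 holds for all $0<\delta<2s$, and it is tight on this whole interval when $s\le1/10$. At high signal-to-noise ratio it is not, because it pays to delete the high-energy points. The restriction $\delta\le s/6$ therefore has the right order for large $s$.

**Proposition.** *For every sufficiently large $s$, at $R=C+s$,*
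$$\limsup_{n\to\infty}\frac1n\ln\Delta_n(R)<-E.$$

*Proof.* Fix $v_0\in(1,v)$. Draw $M$ independent points from $\mathcal{CN}(0,sI_n)$ conditioned on $T\le nv_0$, and let $\bar\Lambda=\mathbb E\Lambda$.

For $a+b\ge-1$ we have $f(a+b)=O(|a|^{1+t}+b^2)$. For independent centred variables $V_j$, the von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_jV_j|^{1+t}\le2\sum_j\mathbb E|V_j|^{1+t}$. Taking $a=\Lambda-\bar\Lambda$ and $b=\bar\Lambda-1$, we get
$$\mathbb ED=O\Big(\mathbb E[U^t\mathbf 1\{T\le nv_0\}]+\int(\bar\Lambda-1)^2dQ\Big).$$
The first term equals $\mathbb EU^t\,\tilde{\mathbb P}(T\le nv_0)$. Its exponent exceeds $E$ because $v_0<v$.

For the second term, $\bar\Lambda(y)=\mathbb P(T\le nv_0\mid Y=y)/\mathbb P(T\le nv_0)$. The term is therefore $O(\mathbb P(T>nv_0,\,T'>nv_0))$, where $T'$ comes from a conditionally independent copy of $X$ given $Y$. The two copies have correlation $\lambda$. So $T+T'$ has the law of $(1+\lambda)T_1+(1-\lambda)T_2$, with $T_1,T_2$ independent of density $\gamma$. Chernoff's bound with parameter $(1-1/v_0)/(1+\lambda)$ gives an exponent of at least
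$$J(v_0)+\frac{v_0-1}{1+2s}-\ln\Big(1+\frac1{2s}\Big). \tag{16}$$

For $\delta=s$ we have $t=(\sqrt{1+s+s^2}-1)/s$. As $s\to\infty$, this gives $s(1-t)\to1/2$ and $v\sim s$. At $v_0=v$, expression (16) equals $J(v)+\frac12+o(1)$, whereas (4) gives $E=J(v)+\ln2-\frac14+o(1)$. Since $\ln2<3/4$, expression (16) exceeds $E$ for large $s$ and $v_0$ close to $v$.

The power constraint is met as in Step 2 of Lemma 2. Replacing $s$ by $s_n$ changes no exponent, and the conditioning changes the mean energy by an exponentially small amount. ∎

We have not determined the largest expansion for which (2) holds, nor the gap beyond it. Our argument gives no bound on the APSK size $N$ needed in Lemma 2. It also relies on $n\to\infty$, so it does not give the convergence speed of the planar constellations of [3].
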